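\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Exact Bahadur slopes of exponentiality tests based on V-empirical
Laplace transforms at every alternative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the exact Bahadur slopes of the weighted $L^2$ and $L^\infty$
exponentiality tests of Cupari\'c, Milo\v sevi\'c and Obradovi\'c, for which
local approximate slopes were known. The exact slopes exist at every
alternative and for every value of the tuning parameter, with no regularity
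conditions. Near the null hypothesis they agree with the approximate slopes,
uniformly over alternatives, and we obtain the next term of the expansion.
The method extends to several other tests, including the Cram\'er--von Mises
and Anderson--Darling tests with estimated rate.
\end{abstract}
{\small\textbf{keywords:} goodness-of-fit; exponential distribution; large
deviations; exact Bahadur slope; V-statistics with estimated parameters}

\section{Introduction}

The exponential law is the reference model for lifetimes, and a practitioner
who wants to check it has many tests to choose from. Since the rate is
unknown, most of them are applied to the sample divided by its mean.

A successful family of such tests uses integral transforms of the scaled
sample (see e.g. \cite{BH}, \cite{He}, \cite{HMa}, \cite{HMb}). Transforms
were combined with equidistribution characterizations in \cite{MO} and
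\cite{SORT}. Cupari\'c, Milo\v sevi\'c and Obradovi\'c \cite{CMO} introduced
two tests of this kind, one of $L^2$-type and one of supremum-type. They
derived the local approximate Bahadur slopes \cite[Theorem 2.4]{CMO} and used
them in a wide comparison of tests.

An approximate slope is computed from the tail of the limiting null
distribution. The behaviour of the actual $p$-value is described by the exact
slope (see \cite{Bah}, \cite{Nik95}). Let large values of $T_n$ be
significant and put $p_n(b)=P_{H_0}\{T_n\ge b\}$. The \emph{exact slope} at an
alternative $G$ is
\[
c_T(G)=-\lim_{n\to\infty}\frac2n\log p_n(T_n),
\]
provided that this limit, possibly infinite, exists almost surely under $G$.
The ratio of two exact slopes is the relative Bahadur efficiency. To find a
slope one needs the large deviation function of $T_n$ under $H_0$, and its
continuity at the limit of $T_n$ under $G$. Exact and approximate slopes can
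disagree even locally; Section \ref{sec:comp} contains an example.

For U- and V-statistics and their suprema, large deviations at small levels
were studied in \cite{NPo}, \cite{NPe} and \cite{Nik10}. There the kernels
contain no estimated parameters. For exponentiality with estimated rate, exact
slopes are known for particular statistics, such as those of Gini \cite{NT96},
Moran \cite{Tch} and Lilliefors \cite{NT07}. Arcones \cite{Arc} treated the
Lilliefors and Cram\'er--von Mises tests of normality. The papers \cite{NT07}
and \cite{Arc} are the closest to ours. Later studies of weighted $L^2$-type
tests, such as \cite{MMO} and \cite{EJM}, use approximate slopes, and we know
of no exact slope, local or not, for the two tests of \cite{CMO}.

Our first aim is to obtain these exact slopes at every alternative. We follow
the classical route through a Sanov-type theorem (see \cite{GOR},
\cite{Nik95}), using the version for scaled samples due to Kim and Ramanan
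\cite{KR}. The obstacle is continuity. The statistics are norms of quadratic
functionals of the distribution, and a local maximum of such a norm can
produce a jump of the large deviation function. We prove that no local maximum
has finite entropy.

Our second aim is to measure the error of the approximate slope. For a class
that contains both tests, and all the $L^2$-type tests compared in \cite{CMO},
we expand the exact slope in terms of the approximate one up to the second
term.

Section \ref{sec:main} contains the results for the two tests, and Section
\ref{sec:other} extends them to other tests. Exact and approximate slopes are
compared in Section \ref{sec:comp}, and Section \ref{sec:cons} deals with
consistency. Proofs and calculations are collected in two appendices.

\section{Test statistics and their exact slopes}\label{sec:main}

Let $F$ be the standard exponential distribution. For a distribution $\nu$ on
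$[0,\infty)$ with survival function $S$, and independent $X,X'$ with law
$\nu$, put
\begin{equation}\label{D}
D_\nu(t)=Ee^{-tX}-Ee^{-2t\min(X,X')}
=t\int_0^\infty\big(2e^{-2tx}S^2(x)-e^{-tx}S(x)\big)dx .
\end{equation}
This difference vanishes for exponential laws, which is the property behind
Desu's characterization \cite{Desu}. For a tuning parameter $a>0$ let
\[
T_M(\nu)=\Big(\int_0^\infty D_\nu^2(t)e^{-at}dt\Big)^{1/2},\qquad
T_L(\nu)=\sup_{t>0}|D_\nu(t)|e^{-at}.
\]
Let $X_1,\dots,X_n$ be i.i.d. and positive, and let $\nu_n$ be the empirical
distribution of $Y_i=X_i/\bar X$. The statistics of \cite{CMO} are
\[
M^{\mathcal D}_{n,a}=T_M^2(\nu_n),\qquad L^{\mathcal D}_{n,a}=T_L(\nu_n).
\]
A square root does not change $p$-values, so we work with $T_n=T(\nu_n)$,
where $T$ is $T_M$ or $T_L$. Under $H_0$ we may assume that the rate is 1.

\subsection{Large deviations under $H_0$}

Let $\PP$ be the set of distributions on $[0,\infty)$ with mean $m(\nu)\le1$.
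It is convex, and compact in the weak topology. With $\KL$ denoting the
Kullback--Leibler divergence, put
\[
I(\nu)=\KL(\nu|F)+1-m(\nu),\qquad \PP^*=\{\nu\in\PP:\ I(\nu)<\infty\}.
\]
Every $\nu\in\PP^*$ has a density $g$, and $I(\nu)=1+\int g\log g\,dx$.
Define
\begin{equation}\label{f}
f_T(b)=\inf\{I(\nu):\ \nu\in\PP^*,\ T(\nu)\ge b\},\qquad
\bar b_T=\sup_{\nu\in\PP^*}T(\nu),
\end{equation}
where $\inf\emptyset=\infty$.

\begin{theorem}\label{thLD}
Let $a>0$ and $T\in\{T_M,T_L\}$. For every $b\ge0$,
\[
\lim_{n\to\infty}\frac1n\log P_{H_0}\{T_n\ge b\}=-f_T(b).
\]
The function $f_T$ is a continuous, strictly increasing bijection of
$[0,\bar b_T)$ onto $[0,\infty)$, and it is infinite for $b\ge\bar b_T$.
\end{theorem}

\subsection{Exact Bahadur slope}

An alternative is any distribution $G$ on $(0,\infty)$. Let $G^\circ$ be the
law of $X_1/EX_1$ if the mean is finite, and the unit mass at zero otherwise.
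Put $b_T(G)=T(G^\circ)$.

The kernel of \eqref{D} is
$\phi_t(x,y)=\frac12(e^{-tx}+e^{-ty})-e^{-2t\min(x,y)}$. Twice its first
projection, and the corresponding variance, are
\begin{align}
\ell_t(x)&=e^{-tx}-\frac{4t}{1+2t}e^{-(1+2t)x}-\frac1{(1+t)(1+2t)},
\label{ell}\\
v(t)&=\int\ell_t^2dF=\frac{t^2(2+5t+4t^2)}{(1+t)^2(1+2t)(2+3t)(3+4t)}.
\nonumber
\end{align}
The second projection of the kernel of $M^{\mathcal D}_{n,a}$ is
$\tilde h_2(x,y)=\frac16\int_0^\infty\ell_t(x)\ell_t(y)e^{-at}dt$. Let
$\delta_1$ be the largest eigenvalue of the operator with this kernel on
$L^2(F)$. The approximate slopes are
\begin{equation}\label{appr}
c_T^*(G)=\frac{b_T^2(G)}{\sigma_T^2},\qquad\text{where}\quad
\sigma_M^2=6\delta_1,\quad \sigma_L^2=\max_{t>0}e^{-2at}v(t).
\end{equation}
Our main result is the following.

\begin{theorem}\label{thMain}
Let $a>0$ and $T\in\{T_M,T_L\}$.
\begin{enumerate}
\item[1)] At every distribution $G$ on $(0,\infty)$ the exact Bahadur slope
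exists, and
\begin{equation}\label{slope}
c_T(G)=2f_T(b_T(G)).
\end{equation}
\item[2)] There is a constant $\kappa_T\ge0$, given in \eqref{kappa}, such
that, as $c^*_T(G)\to0$,
\begin{equation}\label{second}
c_T(G)=c_T^*(G)-\frac{2\kappa_T}{\sigma_T^3}\,c_T^*(G)^{3/2}
+o\big(c_T^*(G)^{3/2}\big).
\end{equation}
The remainder depends on $G$ only through $c_T^*(G)$.
\end{enumerate}
\end{theorem}

For close alternatives we get the following consequence.

\begin{corollary}\label{corLoc}
Let $G_\theta$ have density $g(x;\theta)$ and mean $\mu(\theta)$. Suppose that
$\mu(\theta)\to1$ and
$\int|g(x;\theta)-e^{-x}-\theta\dot g(x)|dx=o(\theta)$ as $\theta\to0$, for
some integrable $\dot g$. Then the exact slopes satisfy
\begin{align*}
c_M(G_\theta)&=\delta_1^{-1}\int_0^\infty\!\!\int_0^\infty
\tilde h_2(x,y)\dot g(x)\dot g(y)\,dx\,dy\cdot\theta^2+o(\theta^2),\\
c_L(G_\theta)&=\sigma_L^{-2}\sup_{t>0}
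\Big(e^{-at}\int_0^\infty\ell_t(x)\dot g(x)dx\Big)^2\cdot\theta^2+o(\theta^2).
\end{align*}
\end{corollary}

In the notation of \cite{CMO}, $e^{-at}\ell_t(x)=2\tilde\varphi_1(x;t)$ and
$e^{-2at}v(t)=4K(t,t)$. So the right-hand sides are those found for the
approximate slopes in \cite[Theorem 2.4]{CMO}.

\section{Other exponentiality tests}\label{sec:other}

Put $w(x)=1+x+\log^+(1/x)$, with $w(0)=\infty$. For a kernel $q$ and a signed
measure $\tau$ write $q[\tau]=\iint q\,d\tau\,d\tau$. We denote by $u\nu$ the
measure with density $u$ with respect to $\nu$.

\begin{definition}\label{defReg}
A statistic $T_n=T(\nu_n)$ is \emph{regular} if, whenever
$\int w\,d\nu<\infty$,
\[
T(\nu)=\max_{h\in\HH}T_h(\nu),\qquad T_h(\nu)=\int\ell\,d\nu+q[\nu-F],
\]
where $\HH$ is a set of pairs $h=(\ell,q)$ such that
\begin{enumerate}
\item[(i)] $\ell$ is continuous on $(0,\infty)$, $q$ is continuous and
symmetric on $(0,\infty)^2$, $\int\ell\,dF=0$, $|\ell|\le C\sqrt w$ and
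$|q|\le C$, with $C$ independent of $h$;
\item[(ii)] $\HH=-\HH$, $\HH$ is compact under locally uniform convergence,
and not every $\ell$ is zero.
\end{enumerate}
\end{definition}

A bounded symmetric kernel $q$ with $q[F]=0$ satisfies
\begin{equation}\label{hoef}
q[\nu]=\int\ell\,d\nu+q[\nu-F],\qquad \ell(x)=2\int q(x,y)dF(y).
\end{equation}
Thus $T_L$ is regular, with
$\HH=\{\pm e^{-at}(\ell_t,\phi_t):0\le t\le\infty\}$.

Next, let $\xi$ be a continuous map into a separable Hilbert space, with mean
zero under $F$. Let either $T(\nu)=\|\int\xi(x)d\nu\|$ with
$\|\xi\|\le C\sqrt w$, or $T(\nu)=\|\iint\xi(x,y)d\nu\,d\nu\|$ with $\xi$
bounded and symmetric. Write the norm as the maximum of $\langle e,\cdot\rangle$
over the unit ball, and use \eqref{hoef} in the second case. The ball is weakly
compact, and weak convergence of $e$ implies locally uniform convergence of
$\langle e,\xi\rangle$. Hence $T$ is regular if the first projection of $\xi$
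is not zero. This covers $T_M$, with $\xi=\phi_t$ in $L^2(e^{-at}dt)$. It also
covers the two groups below, for which we keep the names used in \cite{CMO}.

The first group has kernels in one variable:
\begin{itemize}
\item the Cram\'er--von Mises and Anderson--Darling statistics with estimated
rate, $(\omega_n^2)^{1/2}$ and ${\rm AD}_n^{1/2}$, where
$\xi=\mathbf 1\{x\le t\}-1+e^{-t}$ and the weights are $e^{-t}$ and
$(1-e^{-t})^{-1}$;
\item ${\rm BH}_n^{1/2}$ from \cite{BH}, ${\rm HE}_n^{1/2}$ from \cite{He} and
$W_n^{1/2}$ from \cite{HMa}, where the weight is $e^{-at}$ and $\xi$ equals,
respectively,
\[
(1-(1+t)x)e^{-tx},\qquad e^{-tx}-(1+t)^{-1},\qquad (1+t)e^{-tx}-1;
\]
\item ${\rm HM}_n^{1/2}$ from \cite{HMb}, where $\xi=\sin tx-t\cos tx$ and the
weight is $e^{-at}$ or $e^{-at^2}$;
\item $|EP_n|$ from \cite{EP}, with the scalar kernel
$\xi=\sqrt{48}\,(e^{-x}-\frac12)$.
\end{itemize}
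Only two of these kernels are unbounded in norm. For BH we have
$|\xi|\le1+xe^{-tx}$, so $\|\xi\|\le a^{-1/2}+\sqrt{x/2}$. For AD we have
$\|\xi\|^2\le x+\int_x^\infty t^{-1}e^{-t}dt\le w(x)$.

The second group has bounded kernels in two variables:
\begin{itemize}
\item $(M_{n,a}^{\mathcal P})^{1/2}$ from \cite{SORT}, where
$\xi=\frac12(e^{-tx}+e^{-ty})-e^{-t|x-y|}$ and the weight is $e^{-at}$;
\item $|J_{n,a}^{\mathcal P}|$ and $|J_{n,a}^{\mathcal D}|$ from \cite{MO},
whose scalar kernels are the integrals of the last $\xi$ and of $\phi_t$
against $e^{-at}dt$.
\end{itemize}

We define $f_T$, $\bar b_T$ and $b_T(G)$ as in Section \ref{sec:main}.

\begin{theorem}\label{thOther}
Let $G$ be a distribution on $(0,\infty)$. For the Anderson--Darling statistic
assume in addition that $\int w\,dG<\infty$.
\begin{enumerate}
\item[1)] For the first group the conclusions of Theorem \ref{thLD} hold, and
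the exact slope at $G$ exists and is given by \eqref{slope}.
\item[2)] For the second group the exact slope exists and is given by
\eqref{slope} whenever $b_T(G)$ lies outside an at most countable set. This set
does not meet some neighbourhood of zero.
\end{enumerate}
\end{theorem}

\section{Comparison of exact and approximate slopes}\label{sec:comp}

For a regular statistic and $h=(\ell,q)\in\HH$ put
\[
\beta_h=\int x\ell(x)dF(x),\qquad u_h(x)=\ell(x)-\beta_h(x-1).
\]
The function $u_h$ is orthogonal to $1$ and $x$ in $L^2(F)$; the term with
$\beta_h$ accounts for the estimation of the rate. Let
\begin{equation}\label{kappa}
\begin{aligned}
\sigma_h^2&=\int u_h^2dF,&\qquad \sigma_T&=\max_{h\in\HH}\sigma_h,\\
\kappa_h&=\frac16\int u_h^3dF+q[u_hF],&\qquad
\kappa_T&=\max\{\kappa_h:\ \sigma_h=\sigma_T\}.
\end{aligned}
\end{equation}
By dominated convergence $\sigma_h$ and $\kappa_h$ are continuous in $h$, so
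the maxima exist. A nonzero $\ell$ grows too slowly to be a multiple of $x-1$,
so $\sigma_T>0$. Since $\kappa_{-h}=-\kappa_h$, we have $\kappa_T\ge0$.

For $T_M$ and $T_L$ this $\sigma_T$ is the one in \eqref{appr} (see Appendix
B). For the other statistics of Section \ref{sec:other}, $\sigma_T^2$ is the
limiting variance, or the largest eigenvalue of the limiting covariance
operator. So their approximate slopes are also $c_T^*=b_T^2/\sigma_T^2$.

\begin{theorem}\label{thExp}
For every regular statistic, $f_T$ is continuous in a neighbourhood of zero
and
\[
f_T(b)=\frac{b^2}{2\sigma_T^2}-\frac{\kappa_T}{\sigma_T^6}\,b^3+o(b^3),
\qquad b\downarrow0 .
\]
\end{theorem}

For a single bounded non-degenerate kernel without estimated parameters, a
full power series is given in \cite{NPo}.

By Theorems \ref{thOther} and \ref{thExp}, relation \eqref{second} holds for
all the statistics listed in Section \ref{sec:other}. Their local approximate
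efficiencies, which are the quantities tabulated in \cite{CMO}, are therefore
local exact efficiencies. The next result shows that the exponent $3/2$ in
\eqref{second} cannot be raised.

\begin{proposition}\label{prKappa}
The constant $\kappa_L$ is the maximum of $e^{-3at}|\varkappa(t)|$ over the
points $t$ that maximize $e^{-2at}v(t)$, where
\[
\varkappa(t)=\frac{t^4(15+55t+61t^2+t^3-36t^4)}
{3(1+t)^3(1+2t)^2(1+3t)(2+3t)(3+4t)(3+5t)} .
\]
It is positive for all $a>0$, with at most one exception.
\end{proposition}

For such $a$, the approximate slope of $L^{\mathcal D}_{n,a}$ strictly exceeds
the exact one at every alternative for which it is positive and small enough.

Some growth condition in Definition \ref{defReg} is needed, for the familiar
reason that one large observation may dominate a statistic. Consider the
two-sided version $|CO_n|$ of the Cox--Oakes statistic
$CO_n=1+n^{-1}\sum(1-Y_i)\log Y_i$. All the summands are nonpositive, and
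$P_{H_0}\{Y_1\ge\eps n\}=(1-\eps)^{n-1}$. Hence
$P_{H_0}\{|CO_n|\ge b\}\ge(1-\eps)^{n-1}$ for every $b$, every $\eps\in(0,1)$
and all large $n$. So the exact slope of $|CO_n|$ is zero at all Weibull
alternatives, although its local approximate efficiency there equals one.

\section{Consistency of the tests}\label{sec:cons}

Formula \eqref{slope} also shows which alternatives the two tests miss. It is
classical that the equation $S(2x)=S^2(x)$ characterizes the exponential law
only under a condition at the origin, such as differentiability (see
\cite{GK} and \cite[Sections 4 and 5.1]{Nik17}). The existence of a density,
assumed in \cite[Characterization 2.1]{CMO}, is not enough. For example,
\[
S(x)=\exp\{-x-\theta x\sin(2\pi\log_2x)\},\qquad 0<\theta\le0.1,
\]
is a solution whose hazard rate is smooth on $(0,\infty)$ and lies between
$0.08$ and $1.92$. The defect can be removed with no loss of slope by taking
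the maximum of two statistics, in the spirit of Berk and Jones \cite{BJ}.

\begin{proposition}\label{prCons}
Let $a>0$, $T\in\{T_M,T_L\}$, and let $G$ have survival function $S$.
\begin{enumerate}
\item[1)] We have $c_T(G)=0$ if and only if $G$ has infinite mean or
$S(2x)=S^2(x)$ for all $x>0$. In the latter case the test is inconsistent
against $G$ at all sufficiently small significance levels.
\item[2)] For all sufficiently small $\gamma>0$, the statistic
$\widetilde T_n=\max\{T_n,\gamma\,{\rm HE}_n^{1/2}\}$ has an exact slope at
every $G$. This slope is at least $c_T(G)$, and it is positive for every
non-exponential $G$.
\end{enumerate}
\end{proposition}

\section{Conclusion}

The tests $M^{\mathcal D}_{n,a}$ and $L^{\mathcal D}_{n,a}$ have exact Bahadur
slopes at all alternatives. Near the null hypothesis the approximate slope
$c^*$ is correct up to a relative error $O(\sqrt{c^*})$, and this order is
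attained. The same bound holds for every $L^2$-type test compared in
\cite{CMO}, so the local ranking of those tests is a ranking by exact
efficiency.

Away from the null hypothesis the slope is the value of the extremal problem
\eqref{f}, for which we have no closed form. We also do not know whether the
exceptional set in Theorem \ref{thOther}, part 2), is empty.

\appendix
\setcounter{section}{1}\setcounter{theorem}{0}
\section*{Appendix A -- Proofs of theorems}

We use the following form of a theorem of Kim and Ramanan: \emph{under $H_0$,
the measures $\nu_n$ satisfy the large deviation principle in $\PP$ with the
good rate function $I$.} That is, $I$ has compact level sets, and for closed
$B$ and open $O$ in $\PP$,
\begin{equation}\label{LDP}
\limsup_n\frac1n\log P\{\nu_n\in B\}\le-\inf_BI,\qquad
\liminf_n\frac1n\log P\{\nu_n\in O\}\ge-\inf_OI .
\end{equation}
In \cite[Proposition 3.10, $p=1$]{KR} this is stated for a sample from the
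density $e^{-|x|}/2$ divided by the mean of its absolute values. Our form
follows by the contraction principle for $x\mapsto|x|$, because among the
measures with a given image the symmetric one has the least rate.

The function $I$ is convex and vanishes only at $F$. For signed measures,
$\|\tau\|$ is the total mass of $|\tau|$. Pinsker's inequality reads
$\|\nu-\rho\|^2\le2\KL(\nu|\rho)$, so $\|\nu-F\|^2\le2I(\nu)$ on $\PP$.

The sets $\PP_A=\{\nu\in\PP:\int w\,d\nu\le A\}$ are compact. We call
$\nu\in\PP^*$ \emph{improvable} if there is $\rho\in\PP^*$ such that
$T(\nu+\eps(\rho-\nu))>T(\nu)$ for all small $\eps>0$. We regard $f=f_T$ as a
nondecreasing map into $[0,\infty]$, equal to zero for $b\le0$.

\begin{lemma}\label{lemGen}
Let $T$ be regular.
\begin{enumerate}
\item[(a)] The map $(h,\nu)\mapsto T_h(\nu)$ is continuous on
$\HH\times\PP_A$, and $T$ is continuous on $\PP_A$. Each level set of $I$ lies
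in some $\PP_A$.
\item[(b)] The infimum in \eqref{f} is attained when it is finite. The
function $f$ is left-continuous, tends to infinity as $b\to\infty$, and is
strictly increasing on $\{b\ge0:f(b)<\infty\}$.
\item[(c)] Let $f$ be continuous at $b$. Then $n^{-1}\log p_n(b)\to-f(b)$. If
also $T_n\to b$ almost surely under $G$, then $c_T(G)=2f(b)$.
\item[(d)] If a minimizer for $f(b)$ is improvable, then $f$ is continuous at
$b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $\{w\le R\}$ is compact in $(0,\infty)$, and
$\int_{\{w>R\}}\sqrt w\,d\nu\le A/\sqrt R$ on $\PP_A$. Hence $T_h(\nu)$ is
approximated, uniformly on $\HH\times\PP_A$, by the same expression with
$\ell$ and $q$ multiplied by continuous compactly supported cutoffs. That
expression is jointly continuous. Continuity of $T$ follows from the
compactness of $\HH$. The last claim follows from the entropy inequality
$\frac12\int w\,d\nu\le\KL(\nu|F)+\log\int e^{w/2}dF$, in which the last
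integral is finite.

(b) The level sets of $I$ are compact, and $T$ is continuous and bounded on
each of them. This gives attainment and $f(b)\to\infty$. If $b_j\uparrow b$
and $f(b_j)$ is bounded, a limit point $\nu$ of the minimizers has
$T(\nu)\ge b$ and $I(\nu)\le\lim f(b_j)$. So $f$ is left-continuous. Finally,
let $0\le b<b'$ and let $\nu$ be a minimizer for $f(b')$. Then $\nu\ne F$,
because $T(F)=0$. For small $\eps>0$ the measure $(1-\eps)\nu+\eps F$ has
$T\ge b$, and so $f(b)\le(1-\eps)f(b')<f(b')$.

(c) Under $H_0$, $\bar X$ is independent of $\nu_n$. On the event
$\{\bar X\le1\}$ we have $\int w\,d\nu_n\le2+n^{-1}\sum\log^+(1/X_i)$. Since
$E\exp\{\frac12\log^+(1/X_1)\}\le3$, Markov's inequality gives
\[
P\{\nu_n\notin\PP_A\}\,P\{\bar X\le1\}\le3^ne^{-n(A-2)/2},
\]
and $P\{\bar X\le1\}\to\frac12$. Apply \eqref{LDP} to the closed set
$\{\nu\in\PP_A:T\ge b\}$ and to the open set
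$\PP\setminus\{\nu\in\PP_A:T\le b\}$, and let $A\to\infty$. For every $b$, all
limit points of $-n^{-1}\log p_n(b)$ then lie in $[f(b),f(b+)]$. This proves
the first claim. If $T_n\to b$, then eventually
$p_n(b+\eps)\le p_n(T_n)\le p_n(b-\eps)$. So the limit points of
$-n^{-1}\log p_n(T_n)$ lie in $[f(b-\eps),f(b+2\eps)]$, and we let $\eps\to0$.

(d) By convexity, $f(b+)\le I(\nu+\eps(\rho-\nu))\le(1-\eps)f(b)+\eps I(\rho)$
for all small $\eps>0$. Hence $f(b+)=f(b)$.
\end{proof}

The next lemma is the key to the results at all levels. Roughly, if shifting a
distribution to the left does not increase the statistic to the first order,
then moving mass within a suitable interval increases it to the second order.

\begin{lemma}\label{lemKey}
Let $T\in\{T_M,T_L\}$. Every $\nu\in\PP^*$ with $T(\nu)>0$ is improvable.
\end{lemma}

\begin{proof}
For $T_M$ let $\pi(dt)=e^{-at}dt$. For $T_L$ let $\pi$ be the mass
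$e^{-2at_0}$ at a point $t_0>0$ where $|D_\nu(t)|e^{-at}$ is maximal. Put
$V(\rho)=\int D_\rho^2\,d\pi$. In both cases $T^2\ge V$, with equality at
$\nu$. It is therefore enough to increase $V$.

Let $S$ be the survival function of $\nu$, which is continuous. Define
\[
k(x)=\int te^{-tx}D_\nu(t)\,\pi(dt),\qquad
\psi(x)=\int_0^x\big(4k(2y)S(y)-k(y)\big)dy .
\]
Since $|D_\nu|\le1$, the function $k$ is bounded, continuous and integrable.
Hence $\psi$ is bounded and has a bounded continuous derivative.

Let $\rho\in\PP$ have survival function $S+\Delta$, and put
$\nu_\eps=\nu+\eps(\rho-\nu)$. By \eqref{D},
\[
D_{\nu_\eps}(t)-D_\nu(t)
=\eps t\int_0^\infty(4e^{-2tx}S-e^{-tx})\Delta\,dx
+2\eps^2t\int_0^\infty e^{-2tx}\Delta^2dx .
\]
We have $D_{\nu_\eps}^2-D_\nu^2\ge2D_\nu(D_{\nu_\eps}-D_\nu)$ and
$\int\psi'\Delta\,dx=\int\psi\,d(\rho-\nu)$. Fubini's theorem gives
\begin{equation}\label{ascent}
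V(\nu_\eps)-V(\nu)\ge2\eps\int\psi\,d(\rho-\nu)
+4\eps^2\int_0^\infty k(2x)\Delta^2(x)dx .
\end{equation}

Let $X,X'$ be independent with law $\nu$, and let $Z=2\min(X,X')$. Since $\nu$
has no atoms, $Ek(Z)=2E[k(2X)S(X)]$, and so $E\psi'(X)=2Ek(Z)-Ek(X)$. On the
other hand, the definitions of $k$ and $D_\nu$ give
$Ek(X)-Ek(Z)=\int tD_\nu^2(t)\,\pi(dt)$. Adding these identities, we get
\begin{equation}\label{identity}
Ek(Z)=E\psi'(X)+\int tD_\nu^2(t)\,\pi(dt)>E\psi'(X).
\end{equation}

\emph{Case 1: $E\psi'(X)<0$.} As $X>0$ almost surely, the right derivative of
$s\mapsto E\psi((X-s)^+)$ at zero is $-E\psi'(X)>0$. Fix $s>0$ with
$E\psi((X-s)^+)>E\psi(X)$. Let $\rho$ be the law of
$(1-\eta)(X-s)^++\eta X_0$, where $X_0$ is standard exponential and
independent of $X$. Its mean is at most 1 and its density is at most $1/\eta$,
so $\rho\in\PP^*$. For small $\eta>0$ we have $\int\psi\,d(\rho-\nu)>0$. Then
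\eqref{ascent} is positive for all small $\eps>0$.

\emph{Case 2: $E\psi'(X)\ge0$.} By \eqref{identity}, $E[k(2X)S(X)]>0$. So
there is a bounded open interval $J$ with $\nu(J)>0$ on which $k(2x)>0$. Split
$J$ into three intervals of positive $\nu$-measure. There is a nonzero
function $z$, constant on each of them and zero off $J$, such that $|z|\le1$
and $\int z\,d\nu=\int xz\,d\nu=0$. Changing its sign if necessary, we may
assume that $\int\psi z\,d\nu\ge0$.

The probability measure $\rho=(1+z)\nu$ has the same mean as $\nu$, and
$\rho\le2\nu$, so $\rho\in\PP^*$. The function $\Delta(x)=\int_x^\infty z\,d\nu$
is continuous, vanishes off $J$ and is not identically zero. Thus the first
term in \eqref{ascent} is nonnegative and the second is positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thExp}]
Write $\sigma=\sigma_T$, $\kappa=\kappa_T$, and let
$\langle\cdot,\cdot\rangle$ be the inner product of $L^2(F)$. There is a
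constant $C_1$ with $|u_h|\le C_1w$ for all $h$. Recall that
$\int e^{w/2}dF<\infty$.

\emph{Upper bound.} Take $h$ with $\sigma_h=\sigma$ and put $u=u_h$. Let $r_0$
be $w^2$ minus its projection on the span of $1$ and $x$. Then
$r_0\ge w^2/2-C_2$ for some $C_2$. Put $r=2C_1^2r_0$ and $z_s=su+s^2r$. For
small $s>0$, with $y=sC_1w$,
\[
z_s\ge-y+y^2-2C_1^2C_2s^2\ge-\tfrac12 .
\]
Since $z_s$ is orthogonal to $1$ and $x$, the measure $\rho_s=(1+z_s)F$ is a
probability measure with mean 1. Uniformly in $z\ge-\frac12$ we have
$(1+z)\log(1+z)=z+z^2/2-z^3/6+O(z^4)$. Also
$\langle\ell,z_s\rangle=\langle u,z_s\rangle$. Therefore
\begin{align*}
I(\rho_s)&=\tfrac12s^2\sigma^2
+s^3\Big(\langle u,r\rangle-\tfrac16\int u^3dF\Big)+O(s^4),\\
T_h(\rho_s)&=s\sigma^2+s^2\big(\langle u,r\rangle+q[uF]\big)+O(s^3).
\end{align*}
It follows that $I(\rho_s)=T_h^2(\rho_s)/(2\sigma^2)-\kappa_hs^3+O(s^4)$. For
small $b>0$ the equation $T_h(\rho_s)=b$ has a solution $s=b/\sigma^2+O(b^2)$.
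Choosing $h$ with $\kappa_h=\kappa$, we obtain
\begin{equation}\label{upper}
f(b)\le\frac{b^2}{2\sigma^2}-\frac{\kappa b^3}{\sigma^6}+O(b^4).
\end{equation}

\emph{Lower bound.} Now put $s=b/\sigma^2$. Let $\nu$ be a minimizer for
$f(b)$, and choose $h=(\ell,q)$ with $T_h(\nu)=T(\nu)\ge b$. Both depend on
$b$, but all the estimates below are uniform in $h$. By \eqref{upper} and
Pinsker's inequality, $\|\nu-F\|=O(s)$, and so $q[\nu-F]=O(s^2)$. Let
$F_s=e^{su_h-\Lambda}F$, where
\[
\Lambda=\log\int e^{su_h}dF
=\tfrac12s^2\sigma_h^2+\tfrac16s^3\int u_h^3dF+O(s^4).
\]
From $\KL(\nu|F)=\KL(\nu|F_s)+s\int u_hd\nu-\Lambda$ we get
\[
I(\nu)=\KL(\nu|F_s)+(1+s\beta_h)(1-m(\nu))+s\int\ell\,d\nu-\Lambda .
\]
The second term is nonnegative for small $s$, and
$\int\ell\,d\nu\ge s\sigma^2-q[\nu-F]$. Hence
\begin{equation}\label{lower}
\begin{split}
f(b)\ge\tfrac12s^2\sigma^2&+\KL(\nu|F_s)+\tfrac12s^2(\sigma^2-\sigma_h^2)\\
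&-\tfrac16s^3\int u_h^3dF-s\,q[\nu-F]+O(s^4).
\end{split}
\end{equation}
Comparison with \eqref{upper} shows that $\KL(\nu|F_s)=O(s^3)$ and
$\sigma^2-\sigma_h^2=O(s)$. Since $\|F_s-F-su_hF\|=O(s^2)$, Pinsker's
inequality yields $\|\nu-F-su_hF\|=O(s^{3/2})$. Thus
$q[\nu-F]=s^2q[u_hF]+O(s^{5/2})$, and \eqref{lower} gives
\[
f(b)\ge\tfrac12s^2\sigma^2-\kappa_hs^3+O(s^{7/2}).
\]
As $b\to0$ we have $\sigma_h\to\sigma$, so $\limsup\kappa_h\le\kappa$ by the
compactness of $\HH$. This proves the expansion, and continuity at zero.

\emph{Continuity near zero.} Suppose that $f$ is discontinuous at points
$b_j\downarrow0$. Choose $\nu_j$ and $h_j=(\ell_j,q_j)$ as in the lower bound.
Then $\|\nu_j-F\|\to0$ and, along a subsequence, $h_j\to h=(\ell,q)$ with
$\sigma_h=\sigma$. The construction in the upper bound, applied to this $h$,
gives a fixed $\rho\in\PP^*$ with $\int\ell\,d\rho>0$. The derivative of
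$T_{h_j}(\nu_j+\eps(\rho-\nu_j))$ at $\eps=0$ equals
\[
\int\ell_j\,d\rho-\int\ell_j\,d\nu_j+2\iint q_j\,d(\nu_j-F)\,d(\rho-\nu_j).
\]
By Lemma \ref{lemGen}(a), $T_{h_j}(\nu_j)\to T_h(F)=0$, so
$\int\ell_j\,d\nu_j\to0$. The derivative therefore tends to
$\int\ell\,d\rho>0$. Hence $\nu_j$ is improvable for large $j$, which
contradicts Lemma \ref{lemGen}(d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thLD}]
By Theorem \ref{thExp}, $\bar b_T>0$ and $f$ is continuous at zero. On
$(0,\bar b_T)$ it is finite by definition, and continuous by Lemmas
\ref{lemKey} and \ref{lemGen}(d). Lemma \ref{lemKey} also shows that the
supremum $\bar b_T$ is not attained in $\PP^*$. So $f(b)=\infty$ for
$b\ge\bar b_T$, and Lemma \ref{lemGen}(b) gives $f(b)\to\infty$ as
$b\uparrow\bar b_T$. Thus $f$ is continuous everywhere as a map into
$[0,\infty]$. The remaining claims are in Lemma \ref{lemGen}(b) and (c).
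\end{proof}

\begin{proof}[Proof of Theorem \ref{thMain}]
Almost surely, the empirical distribution of the $X_i$ tends weakly to $G$,
and $\bar X\to EX_1\in(0,\infty]$. Hence $\nu_n\to G^\circ$ weakly, and
$D_{\nu_n}(t)\to D_{G^\circ}(t)$ for every $t$. The functions $D_\nu$,
$\nu\in\PP$, are bounded by 1 and Lipschitz with constant 2, so the
convergence is locally uniform on $[0,\infty)$. Therefore $T_n\to b_T(G)$
almost surely. Part 1) now follows from Theorem \ref{thLD} and Lemma
\ref{lemGen}(c). Part 2) is Theorem \ref{thExp} with
$b=\sigma_T\sqrt{c_T^*(G)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corLoc}]
The function $d(t)=\int\ell_t\dot g\,dx$ is bounded and continuous on
$[0,\infty)$. Since $|\phi_t|\le1$ and $|\ell_t|\le2$, formula \eqref{hoef}
gives $D_{G_\theta}(t)=\theta d(t)+o(\theta)$ uniformly in $t$. Moreover,
$D_{G_\theta^\circ}(t)=D_{G_\theta}(t/\mu(\theta))$, and
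$d(t/\mu(\theta))\to d(t)$ boundedly and locally uniformly. Hence
\[
\frac{b_M^2(G_\theta)}{\theta^2}\to\int_0^\infty d^2(t)e^{-at}dt
=6\iint\tilde h_2(x,y)\dot g(x)\dot g(y)\,dx\,dy,
\]
and $b_L^2(G_\theta)/\theta^2\to\sup_te^{-2at}d^2(t)$. It remains to use
\eqref{appr} and \eqref{second}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thOther}]
We first check that $T_n\to b_T(G)$ almost surely. Except for AD, the kernels
are continuous up to the origin and have norm $O(\sqrt{1+x})$. The argument of
Lemma \ref{lemGen}(a), with $1+x$ in place of $w$, shows that $T$ is
continuous on all of $\PP$. For AD we have
$\int w\,d\nu_n\le2+\log^+\bar X+n^{-1}\sum\log^+(1/X_i)$, which is almost
surely bounded, so Lemma \ref{lemGen}(a) applies directly.

A monotone function has at most countably many discontinuities. So part 2)
follows from Theorem \ref{thExp} and Lemma \ref{lemGen}(c).

For part 1) it suffices to show that every $\nu\in\PP^*$ is improvable, since
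the proofs of Theorems \ref{thLD} and \ref{thMain} then apply. Fix a compact
interval $J\subset(0,\infty)$ with $\nu(J)>0$. The map $x\mapsto\xi(x)$ is not
affine on any set of positive Lebesgue measure. Indeed, for $\omega^2$ and AD
its increments over disjoint intervals are nonzero and orthogonal. The other
kernels are continuous in $t$ and, for each $t>0$, analytic and non-affine in
$x$.

Since the Hilbert space is separable, there is a vector $e$ such that
$\langle e,\xi(x)\rangle$ is not $\nu$-almost everywhere affine on $J$. Let
$z$ be this function minus its projection on the span of $1$ and $x$ in
$L^2(J,\nu)$, extended by zero. Then $z$ is bounded, and
$\zeta=\int\xi z\,d\nu\ne0$ because
$\langle e,\zeta\rangle=\int z^2d\nu>0$. Multiply $z$ by a nonzero constant so
that $|z|\le1$ and $\langle\int\xi\,d\nu,\zeta\rangle\ge0$. Then
$\rho=(1+z)\nu\in\PP^*$ and
\[
T^2(\nu+\eps(\rho-\nu))\ge T^2(\nu)+\eps^2\|\zeta\|^2>T^2(\nu).\qedhere
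\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prCons}]
1) By Theorems \ref{thLD} and \ref{thMain}, $c_T(G)=0$ if and only if
$D_{G^\circ}\equiv0$. This holds for the unit mass at zero. If the mean is
finite, it is equivalent to $S(2x)\equiv S^2(x)$, by the uniqueness theorem
for Laplace transforms.

Suppose that $S(2x)\equiv S^2(x)$, and let $S_n$ be the empirical survival
function of the $X_i$. By \eqref{D}, $\sup_t|D_{\nu_n}(t)|\le3\sup_x|S_n-S|$.
So $\sqrt n\,T_n$ is bounded in probability under $G$. Its limiting null
distribution has unbounded support \cite[Theorems 2.2 and 2.3]{CMO}. Hence at
small levels the upper limit of the power is less than one.

2) Let $T'$ be the functional of ${\rm HE}_n^{1/2}$. The statistic
$\widetilde T_n$ is regular, and
$f_{\widetilde T}(b)=\min\{f_T(b),f_{T'}(b/\gamma)\}$. We have
$T'(\nu)\le a^{-1/2}\min\{1,\|\nu-F\|\}$. So $f_{T'}(b/\gamma)$ is infinite
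for $b>\gamma a^{-1/2}$, and it is at least $ab^2/(2\gamma^2)$ for all
$b\ge0$. Since $f_T(b)\le b^2/\sigma_T^2$ near zero, $f_{\widetilde T}=f_T$
for small $\gamma$. By Lemma \ref{lemGen}(c), the slope of $\widetilde T_n$ is
$2f_T(\max\{b_T(G),\gamma T'(G^\circ)\})$. Finally, $T'(G^\circ)>0$ unless
$G^\circ=F$.
\end{proof}

\section*{Appendix B -- Constants in the expansion}

From \eqref{ell},
\[
\int x\ell_t(x)dF(x)=\frac1{(1+t)^2}-\frac t{(1+t)^2(1+2t)}
-\frac1{(1+t)(1+2t)}=0 .
\]
Hence $\beta_h=0$ and $u_h=\ell$ for both $T_L$ and $T_M$. For $T_L$ this
gives $\sigma_L^2=\max_te^{-2at}v(t)$. For $T_M$ we have $\ell=Be$ with
$\|e\|\le1$, where $B:L^2(e^{-at}dt)\to L^2(F)$ is defined by
$(Be)(x)=\int e(t)\ell_t(x)e^{-at}dt$. The operator $BB^*$ has kernel
$6\tilde h_2$, so $\sigma_M^2=\|B\|^2=6\delta_1$.

\begin{proof}[Proof of Proposition \ref{prKappa}]
For $h=\pm e^{-at}(\ell_t,\phi_t)$ we have
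$\kappa_h=\pm e^{-3at}\big(\frac16\int\ell_t^3dF+\phi_t[\ell_tF]\big)$. As in
\eqref{D}, $\phi_t[\ell_tF]=2t\int_0^\infty e^{-2tx}\Delta^2(x)dx$, where
\[
\Delta(x)=\int_x^\infty\ell_t\,dF
=\frac{(1+2t)e^{-(1+t)x}-2te^{-2(1+t)x}-e^{-x}}{(1+t)(1+2t)} .
\]
Integrating the exponentials term by term, we find
\begin{align*}
\phi_t[\ell_tF]&=\frac{t^3(1+3t+4t^2)}{(1+t)^3(1+2t)(2+3t)(3+4t)(3+5t)},\\
\int\ell_t^3dF&=-\frac{2t^3(3+9t+20t^2+53t^3+71t^4+36t^5)}
{(1+t)^3(1+2t)^2(1+3t)(2+3t)(3+4t)(3+5t)} .
\end{align*}
Thus $\kappa_h=\pm e^{-3at}\varkappa(t)$. By Descartes' rule of signs,
$\varkappa$ has exactly one positive zero $t_*$. Every maximizer of
$e^{-2at}v(t)$ lies in $(0,\infty)$ and satisfies $v'(t)=2av(t)$. So
$\kappa_L=0$ is possible only for $a=v'(t_*)/(2v(t_*))$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Arc} M.~A. Arcones. On the Bahadur slope of the Lilliefors and the
Cram\'er--von Mises tests of normality. In {\em High Dimensional Probability},
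IMS Lecture Notes Monogr. Ser. 51, pages 196--206, 2006.

\bibitem{Bah} R.~R. Bahadur. {\em Some limit theorems in statistics}. SIAM,
Philadelphia, 1971.

\bibitem{BH} L.~Baringhaus and N.~Henze. A class of consistent tests for
exponentiality based on the empirical Laplace transform. {\em Ann. Inst.
Statist. Math.}, 43(3):551--564, 1991.

\bibitem{BJ} R.~H. Berk and D.~H. Jones. Relatively optimal combinations of
test statistics. {\em Scand. J. Statist.}, 5:158--162, 1978.

\bibitem{CMO} M.~Cupari\'c, B.~Milo\v sevi\'c, and M.~Obradovi\'c. New
consistent exponentiality tests based on V-empirical Laplace transforms with
comparison of efficiencies. arXiv:1904.00840, 2019.

\bibitem{SORT} M.~Cupari\'c, B.~Milo\v sevi\'c, and M.~Obradovi\'c. New
$L^2$-type exponentiality tests. {\em SORT}, 43(1):25--50, 2019.

\bibitem{Desu} M.~M. Desu. A characterization of the exponential distribution
by order statistics. {\em Ann. Math. Statist.}, 42(2):837--838, 1971.

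\bibitem{EJM} B.~Ebner, M.~D. Jim\'enez-Gamero, and B.~Milo\v sevi\'c.
Eigenvalues approximation of integral covariance operators with applications
to weighted $L^2$ statistics. arXiv:2408.08064, 2024.

\bibitem{EP} T.~Epps and L.~Pulley. A test of exponentiality vs.
monotone-hazard alternatives derived from the empirical characteristic
function. {\em J. Roy. Statist. Soc. Ser. B}, 48:206--213, 1986.

\bibitem{GK} J.~Galambos and S.~Kotz. {\em Characterizations of probability
distributions}. Lecture Notes in Mathematics 675, Springer, 1978.

\bibitem{GOR} P.~Groeneboom, J.~Oosterhoff, and F.~H. Ruymgaart. Large
deviation theorems for empirical probability measures. {\em Ann. Probab.},
7(4):553--586, 1979.

\bibitem{He} N.~Henze. A new flexible class of omnibus tests for
exponentiality. {\em Comm. Statist. Theory Methods}, 22(1):115--133, 1992.

\bibitem{HMa} N.~Henze and S.~G. Meintanis. Tests of fit for exponentiality
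based on the empirical Laplace transform. {\em Statistics}, 36(2):147--161,
2002.

\bibitem{HMb} N.~Henze and S.~G. Meintanis. Goodness-of-fit tests based on a
new characterization of the exponential distribution. {\em Comm. Statist.
Theory Methods}, 31(9):1479--1497, 2002.

\bibitem{KR} S.~S. Kim and K.~Ramanan. A conditional limit theorem for
high-dimensional $\ell^p$-spheres. {\em J. Appl. Probab.}, 55(4):1060--1077,
2018. Numbering as in arXiv:1509.05442.

\bibitem{MMO} S.~G. Meintanis, B.~Milo\v sevi\'c, and M.~Obradovi\'c. Bahadur
efficiency for certain goodness-of-fit tests based on the empirical
characteristic function. arXiv:2201.08604, 2022.

\bibitem{MO} B.~Milo\v sevi\'c and M.~Obradovi\'c. New class of exponentiality
tests based on U-empirical Laplace transform. {\em Statist. Papers},
57(4):977--990, 2016.

\bibitem{Nik95} Ya.~Yu. Nikitin. {\em Asymptotic efficiency of nonparametric
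tests}. Cambridge University Press, New York, 1995.

\bibitem{Nik10} Ya.~Yu. Nikitin. Large deviations of U-empirical
Kolmogorov--Smirnov tests and their efficiency. {\em J. Nonparametr. Stat.},
22(5):649--668, 2010.

\bibitem{Nik17} Ya.~Yu. Nikitin. Tests based on characterizations, and their
efficiencies: a survey. arXiv:1707.01522, 2017.

\bibitem{NPe} Ya.~Yu. Nikitin and I.~Peaucelle. Efficiency and local
optimality of nonparametric tests based on U- and V-statistics. {\em Metron},
62(2):185--200, 2004.

\bibitem{NPo} Ya.~Yu. Nikitin and E.~V. Ponikarov. Rough large deviation
asymptotics of Chernoff type for von Mises functionals and U-statistics.
{\em Proc. St. Petersburg Math. Soc.}, 7:124--167, 1999.

\bibitem{NT96} Ya.~Yu. Nikitin and A.~Tchirina. Bahadur efficiency and local
optimality of a test for the exponential distribution based on the Gini
statistic. {\em J. Ital. Statist. Soc.}, 5(1):163--175, 1996.

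\bibitem{NT07} Ya.~Yu. Nikitin and A.~Tchirina. Lilliefors test for
exponentiality: large deviations, asymptotic efficiency, and conditions of
local optimality. {\em Math. Methods Statist.}, 16(1):16--24, 2007.

\bibitem{Tch} A.~Tchirina. Bahadur efficiency and local optimality of a test
for exponentiality based on the Moran statistics. {\em J. Math. Sci.},
127(1):1812--1819, 2005.

\end{thebibliography}
\end{document}
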